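\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Scalar Heterogeneous Mean Field Games with Quadratic Control Cost and Their Sharp Existence Horizon}
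\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Heterogeneous Mean Field Game (HMFG) the payoffs may be arbitrary Lipschitz functions of the ensemble of laws of all types. The usual compactness arguments are then unavailable, and equilibria have been constructed by contraction. We find how long they are guaranteed to exist. We treat games with a scalar state, additive noise, controlled drift and quadratic control cost, in which the state derivatives of the payoffs are bounded, $\kappa$-Lipschitz in the state, and $L$-Lipschitz in the ensemble for the integrated $W_1$ distance. For an explicit function $\tau$, the threshold for uniqueness is $\tau(\kappa+L)$, whereas all such games have an equilibrium if and only if $T\le\tau(\kappa+L/2)$. On any longer horizon some game has no $\e$-equilibrium for small $\e$. On any shorter horizon the equilibria of the averaged $K$-type games converge along subsequences, with no regularity in the type. Behind these results is a sharp fixed point theorem: all bounded $k$-Lipschitz maps from $L^1[0,1]$ into $L^\infty[0,1]$ have a fixed point if and only if $k\le2$.
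\end{abstract}

\noindent{\bf Keywords:} Heterogeneous Mean Field Game, existence horizon, Plotkin bound, fixed point

\medskip
\noindent{\it 2020 AMS Mathematics Subject Classification:} 91A16, 49N80, 47H10, 47H08

\section{Introduction}

Mean Field Games (MFG) go back to Huang-Malham\'e-Caines \cite{HMC} and Lasry-Lions \cite{LL}. In the classical theory, existence and uniqueness behave very differently. For bounded regular data, Schauder's theorem gives an equilibrium on every horizon, see Carmona-Delarue \cite{CD}. Uniqueness requires a short horizon or some monotonicity, see e.g.\ Bardi-Fischer \cite{BF}.

Graphon MFG, studied by Caines-Huang \cite{CH} and Aurell-Carmona-Lauri\`ere \cite{ACL}, allow a continuum of types that interact through a kernel. Qiao \cite{Qiao} removed the kernel. In his Heterogeneous Mean Field Game (HMFG), the data of a type are functions of the whole law ensemble $\mu=(\mu(\theta))_{\theta\in[0,1]}$, Lipschitz for
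\[
d_1(\mu,\nu)=\int_0^1W_1(\mu(\theta),\nu(\theta))\,d\theta .
\]
He obtains a unique equilibrium on a short horizon by contraction. Ensembles can oscillate in $\theta$, so moment bounds give no compactness for $d_1$, and Schauder's theorem does not take over when the contraction fails. We ask whether existence nevertheless outlasts uniqueness, and if so by how much.

We answer this question for scalar games with dynamics $dX=\alpha\,dt+dB$ and control cost $\alpha^2/2$. Let the state derivatives of the running and terminal payoffs be bounded, with Lipschitz constants $\kappa=(\kappa_F,\kappa_G)$ in the state and $L=(L_F,L_G)$ in the ensemble. Put
\begin{equation}\label{tau}
\tau(c)=\int_{c_G}^\infty\frac{dp}{c_F+p^2}\in(0,\infty],\qquad c=(c_F,c_G)\in[0,\infty)^2 .
\end{equation}
The contraction works for $T<\tau(\kappa+L)$, and uniqueness can fail beyond this time. Our main result, Theorem \ref{main}, is that
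\[
\text{every such game has an equilibrium}\quad\Longleftrightarrow\quad T\le\tau(\kappa+L/2).
\]
Thus only half of the interaction counts for existence. For a purely terminal interaction with $\kappa=0$, the two thresholds are $1/L_G$ and $2/L_G$.

The factor $1/2$ comes from the form of the Lipschitz condition in \cite{Qiao}. It is uniform in the type that responds and averaged over the types that are observed. The best response is therefore Lipschitz from $L^1$ into $L^\infty$. Among infinitely many functions with mutual uniform distance at most $2R$, some two have $L^1$ distance at most $R+\e$. This is Plotkin's bound from coding theory \cite{Plotkin}, and it restores compactness strictly below the threshold. At the threshold we use its equality case: almost fixed points must be almost two-valued, so they form separated clusters, and a continuation argument cannot leave finitely many of them.

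The main difficulty is sharpness. A natural way to avoid almost fixed points is to push along a path that leaves every compact set. With a constant near $2$, distant points on that path must differ by nearly independent random signs, and interpolating directly between two sign patterns costs too much. We let the pattern change slowly while the path winds around a fixed loop.

Our second objective concerns finitely many types. Below the same threshold, the equilibria of the games obtained by averaging the data over $K$ cells are relatively compact for $d_1$, and their limits are equilibria of the HMFG. This needs neither uniqueness nor continuity in the type. Above the threshold there may be no convergent subsequence.

We now relate these results to earlier work. The existence theorems we know beyond the contraction regime draw compactness from the form of the interaction. Lacker-Soret \cite{LS} and Djete \cite{Djete} treat graphon interactions on arbitrary horizons. Wang-Xia \cite{WX} point out the lack of compactness in the type and recover it from a Hilbert-Schmidt kernel. For static games, Schmeidler \cite{Schmeidler} assumes weak continuity in the strategy profile. None of these covers general $d_1$-Lipschitz data. The general theory of Lipschitz self-maps gives nothing past the constant $1$. Lin-Sternfeld \cite{LinS} construct Lipschitz self-maps without almost fixed points on every noncompact closed convex set, and averaging with the identity brings the constant arbitrarily close to $1$. Alspach \cite{Alspach} gives a fixed point free isometry of a weakly compact convex subset of $L^1$. So failure on some long horizon is to be expected, and our contribution is to locate it exactly.

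Several of our tools are borrowed. Comparing the separation of sequences in different Lebesgue spaces belongs to the theory of condensing maps, see Erzakova \cite{Erzakova} and the book \cite{ADL}. We do not claim the abstract case $k<2$ as new. Minimal invariant order intervals are a classical device for nonexpansive maps, see Soardi \cite{Soardi}. Our Lipschitz extensions use the ball intersection property of Aronszajn-Panitchpakdi \cite{AP}. The disk with a winding strip is modelled on Kinoshita's contractible continuum without the fixed point property \cite{Kinoshita}. To our knowledge the case $k=2$, the counterexamples for all $k>2$, and the results on games are new.

Section \ref{sect-setup} collects notation and three lemmas. Section \ref{sect-game} defines the game, states the main theorem and studies the best response. Existence is proved in Section \ref{sect-existence} and sharpness in Section \ref{sect-sharp}. Section \ref{sect-types} treats finitely many types.

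\section{Setup}\label{sect-setup}

\subsection{Law Ensembles}

Let $I=[0,1]$ carry Lebesgue measure. Let $\cM_0$ be the set of Borel maps $\mu:I\to\mathcal P_1(\R)$ whose first absolute moment is integrable over $I$, modulo null sets, with the metric $d_1$. The profile of means $m(\mu)\in L^1(I)$ satisfies $\|m(\mu)-m(\nu)\|_1\le d_1(\mu,\nu)$. A \emph{flow} is a continuous map $\rho:[0,T]\to\cM_0$.

The types interact only through their individual laws, so we may drive all of them by the same noise. Let $\Omega$ be the canonical space of a Brownian motion $B$ and an independent uniform variable $U$, and let $\cF_t$ be generated by $U$ and $B|_{[0,t]}$. An initial ensemble $\mu$ is realized by letting $\xi^\theta$ be the $U$-quantile of $\mu(\theta)$. For $X\in L^1(I\times\Omega)$, write $\cL(X)$ for the ensemble of laws of $X(\theta,\cdot)$. Then
\begin{equation}\label{coupling}
d_1(\cL(X),\cL(X'))\le\|X-X'\|_1 .
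\end{equation}
We write $[t]_\ell=\max(-\ell,\min(t,\ell))$ for $\ell\ge0$. This is $1$-Lipschitz in $(t,\ell)$ for the maximum norm.

\subsection{The Horizon Function}

For $c\in[0,\infty)^2$ and bounded Borel $u:[0,T]\to\R$, define
\[
S_cu(t)=c_F\int_0^T(t\wedge s)u(s)\,ds+c_G\,t\,u(T).
\]
So $w=S_cu$ solves $-w''=c_Fu$, $w(0)=0$, $w'(T)=c_Gu(T)$.

Fix $\kappa,L\in[0,\infty)^2$ with $L\ne0$, and $0<T<\tau(\kappa)$. As $k$ runs through $(0,\infty)$, the number $\tau(\kappa+L/k)$ increases strictly and continuously from $0$ to $\tau(\kappa)$. We call the solution $k$ of
\[
T=\tau(\kappa+L/k)
\]
the \emph{gain}. Put $\omega=(\kappa_F+L_F/k)^{1/2}$ and $\phi(t)=\sin(\omega t)/\omega$, with $\phi(t)=t$ if $\omega=0$. Put $\Lambda=L_F\,dt+L_G\delta_T$. Let $\TT=[0,T]$ if $L_F>0$, and $\TT=\{0,T\}$ otherwise. Note that $S_Lu$ depends only on $u|_\TT$.

\begin{lem}\label{gain}
(i) The operator $\Id-S_\kappa$ has a bounded positive inverse, and $(\Id-S_\kappa)^{-1}\phi\le C\phi$. The operator $\cS=(\Id-S_\kappa)^{-1}S_L$ satisfies $\cS\phi=k\phi$ and $\cS1\le C\phi$.

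(ii) Let $\gamma>0$ and $\Delta\in C(\TT)$ satisfy $0\le\Delta\le\gamma\cS\Delta$ on $\TT$. If $\gamma k<1$, then $\Delta=0$. If $\gamma k=1$, then $\Delta$ is a multiple of $\phi$.

(iii) There is $c_0>0$, depending only on $\kappa$ and $T$, such that all $h\in H^1(0,T)$ with $h(0)=0$ satisfy $\cE(h,h)\ge c_0\int_0^T|h'|^2dt$, where
\[
\cE(h,\tilde h)=\int_0^T(h'\tilde h'-\kappa_Fh\tilde h)\,dt-\kappa_Gh(T)\tilde h(T).
\]

(iv) On $L^2(\Lambda)$ the operator $\cS$ is self-adjoint, and its norm on $\phi^\perp$ is at most $k/4$.
\end{lem}

\begin{proof}
(i) Let $c=\kappa+L/k$. The equation $T=\tau(c)$ says that $\omega T\le\pi/2$ and $\phi'(T)=c_G\phi(T)$. Hence $\phi$ is increasing, $2t/\pi\le\phi(t)\le t$, and $S_c\phi=\phi$, that is,
\[
(\Id-S_\kappa)\phi=S_L\phi/k .
\]
Suppose $0\le u\in C(\TT)$, $u(0)=0$ and $u\ne0$. Then $S_Lu$ is concave, zero at $0$ and positive at $T$, so
\begin{equation}\label{strict}
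S_Lu\ge\e\phi\quad\text{for some }\e>0 .
\end{equation}
Taking $u=\phi$ gives $S_\kappa\phi\le(1-\e/k)\phi$. Also $S_\kappa1$ and $S_L1$ are at most $C\phi$. Thus the Neumann series for $(\Id-S_\kappa)^{-1}$ converges, and (i) follows.

(ii) By (i) there is a least $a\ge0$ with $\Delta\le a\phi$, and $a\le\gamma ka$. This settles the case $\gamma k<1$. If $\gamma k=1$, then $u=a\phi-\Delta$ satisfies $u\ge\gamma\cS u\ge\gamma S_Lu$. By \eqref{strict} and the minimality of $a$, we get $u=0$.

(iii) Pick $s>1$ with $T<\tau(s\kappa)$. By \eqref{tau}, the equation $p'=-s\kappa_F-p^2$, $p(T)=s\kappa_G$, has a solution on $[0,T]$. Expanding $\int(h'-ph)^2\ge0$ and integrating by parts gives $s\kappa_F\int h^2+s\kappa_Gh(T)^2\le\int|h'|^2$. Take $c_0=1-1/s$.

(iv) Integration by parts gives $\int u\,\cS\tilde u\,d\Lambda=\cE(\cS u,\cS\tilde u)$. So $\cS$ is self-adjoint and nonnegative. It is compact, since it maps boundedly into Lipschitz functions. If $L_F=0$, then $\phi^\perp=\{0\}$. Otherwise an eigenfunction in $\phi^\perp$ with eigenvalue $\lambda>0$ is a multiple of $\sin(\omega't)$, where $\omega'^2=\kappa_F+L_F/\lambda$. It changes sign, so $\omega'>\pi/T\ge2\omega$. Hence $L_F/\lambda\ge4\omega^2-\kappa_F\ge4L_F/k$.
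\end{proof}

\subsection{The Plotkin Bound}

Double limits are always taken as $n,m\to\infty$ with $n\ne m$. If a symmetric family $f_{nm}$ lies in a compact metric space, then Ramsey's theorem and a diagonal argument give a subsequence of indices along which it converges. We apply this to bounded equicontinuous families of functions of time.

\begin{lem}\label{plotkin}
Work on a probability space, and let $R\ge0$.

(i) Let $(z_n)$ be bounded in $L^\infty$, with $\limsup\|z_n-z_m\|_\infty\le2R$. Put $v=\frac12(\limsup z_n+\liminf z_n)$. Then $\limsup|z_n-v|\le R$ a.e., and
\begin{equation}\label{band}
(|z_n-v|-R)^+\to0\quad\text{in }L^1 .
\end{equation}

(ii) Let $z_n,v\in L^1$ be any functions satisfying \eqref{band} and $\|z_n-z_m\|_1\to\Delta$. Then $\Delta\le R$. If $\Delta=R$, then $|z_n-v|\to R$ in $L^1$, and $\|z_n-y\|_1\to R$ whenever $|y-v|\le R$.
\end{lem}

\begin{proof}
In (i) we have $\limsup z_n-\liminf z_n\le2R$ a.e., and \eqref{band} follows by dominated convergence.

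In (ii) we may assume that $R>0$, $v=0$ and, after truncation, $|z_n|\le R$. For $-R\le q\le p\le R$ we have $R^2-pq-R(p-q)=(R-p)(R+q)$. Therefore
\[
R|z_n-z_m|\le R^2-z_nz_m-(R-|z_n|)(R-|z_m|).
\]
Take any subsequence along which $z_n\rightharpoonup\bar z$ and $R-|z_n|\rightharpoonup e$ weakly in $L^2$. Integrating, and letting first $m$ and then $n$ tend to infinity, gives $R\Delta\le R^2-\|\bar z\|_2^2-\|e\|_2^2$. So $\Delta\le R$. In case of equality, $z_n\rightharpoonup0$ and $|z_n|\to R$ in $L^1$. Then $z_n-R\sigma_n\to0$ in $L^1$ for some $\{\pm1\}$-valued functions $\sigma_n\rightharpoonup0$. Finally, $|R\sigma_n-y|=R-\sigma_ny$ when $|y|\le R$.
\end{proof}

\subsection{Lipschitz Maps into Books}

Let $J$ be a compact interval. A \emph{book} is a family of pages $J\times[0,a_n]$ glued along $J\times\{0\}$. The distance between $(s,y)$ and $(s',y')$ is $|s-s'|+|y-y'|$ on a common page, and $|s-s'|+y+y'$ otherwise. The next lemma is a special case of known gluing results, see Miesch \cite{Miesch}. We include a short proof.

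\begin{lem}\label{book}
A Lipschitz map from a subset of a metric space into a book extends to the whole space with the same constant.
\end{lem}

\begin{proof}
By Zorn's lemma it suffices to add one point. So we must find a common point of closed balls whose centers $b_i=(s_i,y_i)$ and radii $\varrho_i$ satisfy $d(b_i,b_j)\le\varrho_i+\varrho_j$.

Suppose that $|s_i-s_j|+y_i+y_j\le\varrho_i+\varrho_j$ for all $i,j$, including $i=j$. Then the intervals with centers $s_i$ and radii $\varrho_i-y_i$ have a common point $s\in J$, and $(s,0)$ works.

Otherwise this inequality fails for some $b_i,b_j$, which must lie on a common page $J\times[0,a_n]$. Map the book to the $\ell^1$ plane, sending that page upward and all the others downward. This map is $1$-Lipschitz. The $\ell^1$ plane is isometric to the $\ell^\infty$ plane, so the balls of radii $\varrho_l$ about the images of the centers have a common point $(s,y)$. Truncating its coordinates, we may assume $s\in J$ and $y\le a_n$. The choice of $i,j$ forces $y>0$. Thus $(s,y)$ lies on the chosen page, and the folding preserves all distances from that page.
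\end{proof}

\section{Heterogeneous Mean Field Games}\label{sect-game}

\subsection{The Game and Its Two Horizons}

Let the action space $A$ be a compact interval. Let $F:I\times[0,T]\times\R\times\cM_0\to\R$ and $G:I\times\R\times\cM_0\to\R$.

\begin{assum}\label{lip}
The functions $F,G$ are Borel and differentiable in $x$. The functions $F|_{x=0}$, $G|_{x=0}$, $\pa_xF$, $\pa_xG$ are bounded, and
\begin{align*}
|\pa_xF(\theta,t,x,\mu)-\pa_xF(\theta,t,x',\mu')|&\le\kappa_F|x-x'|+L_F\,d_1(\mu,\mu'),\\
|\pa_xG(\theta,x,\mu)-\pa_xG(\theta,x',\mu')|&\le\kappa_G|x-x'|+L_G\,d_1(\mu,\mu').
\end{align*}
\end{assum}

As in \cite{Qiao}, a strategy is a Borel map $\beta:[0,T]\times\R\to A$ that is uniformly Lipschitz in $x$. Against a flow $\rho$, type $\theta$ has the state and payoff
\begin{gather*}
dX_t=\beta(t,X_t)\,dt+dB_t,\qquad X_0=\xi^\theta,\\
J(\theta,\beta;\rho)=\E\Big[G(\theta,X_T,\rho_T)+\int_0^T\Big(F(\theta,t,X_t,\rho_t)-\tfrac12\beta(t,X_t)^2\Big)dt\Big].
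\end{gather*}

\begin{defn}
Let $\alpha=(\alpha^\theta)_{\theta\in I}$ be a jointly Borel ensemble of strategies, and let $\rho$ be the flow of laws of the resulting states. We call $\rho$ an \emph{equilibrium} if $\alpha^\theta$ maximizes $J(\theta,\cdot\,;\rho)$ for every $\theta$. We call it an \emph{$\e$-equilibrium} if
\[
\int_I\Big(\sup_\beta J(\theta,\beta;\rho)-J(\theta,\alpha^\theta;\rho)\Big)d\theta\le\e .
\]
\end{defn}

\begin{thm}\label{main}
Let $\kappa,L\in[0,\infty)^2$ with $L\ne0$. Put $T_1=\tau(\kappa+L)$ and $T_2=\tau(\kappa+L/2)$. Consider the games above that satisfy Assumption \ref{lip}.

(i) If $T\le T_2$, each of them has an equilibrium for every initial ensemble.

(ii) If $T>T_2$, one of them has, for some $\e>0$, no $\e$-equilibrium with initial ensemble $\mu\equiv\delta_0$. Its data $F,G$ are jointly continuous in all variables. If $\kappa_F,\kappa_G>0$, they are also bounded and uniformly Lipschitz in $(x,\mu)$.

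(iii) If $T<T_1$, the equilibrium is unique. If $T>T_1$, one of these games has two equilibria with initial ensemble $\mu\equiv\delta_0$.
\end{thm}

Part (i) is proved in Section \ref{sect-existence}, and the examples are constructed in Section \ref{sect-sharp}. Part (iii) is of a standard kind and is included for comparison.

\begin{rem}
When $\kappa=0$ and $L_F=0$, we have $T_1=1/L_G$ and $T_2=2T_1$. When $\kappa=0$ and $L_G=0$, we have $T_1=\pi/(2\sqrt{L_F})$ and $T_2=\sqrt2\,T_1$. When $\kappa_F,\kappa_G>0$, the game in (ii) meets the regularity hypotheses of the local well-posedness theorem \cite[Theorem 4.1]{Qiao}.
\end{rem}

\subsection{HMFG System: FBSDE Formulation}

Let $\Pi_A$ be the projection onto $A$. Given a flow $\rho$, the optimality system of type $\theta$ is
\begin{equation}\label{fbsde}
\begin{cases}
X_t=\xi^\theta+B_t+\int_0^t\Pi_A(Y_s)\,ds,\\[2pt]
Y_t=\E\big[\pa_xG(\theta,X_T,\rho_T)+\int_t^T\pa_xF(\theta,s,X_s,\rho_s)\,ds\,\big|\,\cF_t\big].
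\end{cases}
\end{equation}
It involves $\rho_t$ only for $t\in\TT$.

\begin{lem}\label{response}
Let Assumption \ref{lip} hold and $T<\tau(\kappa)$. Then \eqref{fbsde} has a unique solution $X^\rho$, and it is jointly measurable in $\theta$. The control $\alpha^*=\Pi_A(Y)$ is generated by an ensemble of strategies. Every progressively measurable $A$-valued control $\beta$ satisfies
\begin{equation}\label{concave}
J(\theta,\alpha^*;\rho)-J(\theta,\beta;\rho)\ge\frac{c_0}2\,\E\int_0^T|\beta_t-\alpha^*_t|^2dt .
\end{equation}
For two flows $\rho,\rho'$,
\begin{equation}\label{pathwise}
\|X^\rho_t-X^{\rho'}_t\|_{L^\infty(I\times\Omega)}\le\cS\big[d_1(\rho_\cdot,\rho'_\cdot)\big](t).
\end{equation}
\end{lem}

\begin{proof}
Insert two processes and two flows into the right side of \eqref{fbsde}. If the processes differ by at most $N(t)$ at time $t$, the outputs differ by at most $S_\kappa N+S_L[d_1(\rho,\rho')]$. By Lemma \ref{gain}(i), Picard iteration converges. This gives existence, uniqueness, measurability and \eqref{pathwise}.

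The same estimate holds for the system started from $(t,x)$, because the corresponding operator on $[t,T]$ is dominated by $S_\kappa$. Hence its initial control $\alpha^{*\theta}(t,x)$ is Borel and uniformly Lipschitz in $x$. Uniqueness gives $\alpha^*_t=\alpha^{*\theta}(t,X_t)$ by the usual flow argument, see \cite{Delarue}.

Put $h_t=\int_0^t(\beta_s-\alpha_s^*)ds$. Taylor's formula and Fubini's theorem give
\[
J(\theta,\beta;\rho)-J(\theta,\alpha^*;\rho)\le\E\int_0^T(Y_t-\alpha_t^*)(\beta_t-\alpha_t^*)\,dt-\tfrac12\E\,\cE(h,h).
\]
The integrand is nonpositive because $\alpha^*=\Pi_A(Y)$. Lemma \ref{gain}(iii) now gives \eqref{concave}.
\end{proof}

So for $T<\tau(\kappa)$, the equilibria are exactly the flows with $\rho_t=\cL(X_t^\rho)$ for all $t$. If $\rho,\rho'$ are two of them, then $\Delta=d_1(\rho,\rho')$ satisfies $\Delta\le\cS\Delta$ on $[0,T]$. For $T<T_1$ the gain is below $1$, and Lemma \ref{gain}(ii) gives $\Delta=0$ on $\TT$, hence everywhere. This is the uniqueness in Theorem \ref{main}(iii).

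\section{Existence up to the Sharp Horizon}\label{sect-existence}

Fix $M\ge0$ and a countably generated probability space. Let $\cX$ be the set of families $y=(y_t)_{t\in\TT}$ in $L^1$ with $y_0=0$ and $|y_t-y_s|\le M|t-s|$ a.e. It is closed and convex for the norm $\|y\|=\sup_t\|y_t\|_1$. It is also a complete lattice, with essential suprema and infima taken at each $t$.

\begin{thm}\label{fixed}
Suppose that the gain satisfies $k\le2$, and that $\Phi:\cX\to\cX$ satisfies
\begin{equation}\label{improving}
\|\Phi(y)_t-\Phi(y')_t\|_\infty\le\cS\big[\|y_\cdot-y'_\cdot\|_1\big](t),\qquad t\in\TT .
\end{equation}
Then $\Phi$ has a fixed point.
\end{thm}

\begin{proof}
A chain of nonempty order intervals in $\cX$ intersects in a nonempty order interval. By Zorn's lemma there is a minimal nonempty interval $\cY=[\underline y,\overline y]$ with $\Phi(\cY)\subset\cY$. Replace $\Phi$ by $(\underline y\vee\Phi)\wedge\overline y$. This preserves \eqref{improving}, does not change $\Phi$ on $\cY$, and creates no fixed point. So we may assume $\Phi(\cX)\subset\cY$. Let $w=(\underline y+\overline y)/2$.

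\medskip
\emph{Step 1. Damped maps.} Let $0<\bar\lambda<1$, and let $\lambda:\cX\to[0,\bar\lambda]$ be continuous. We show that the fixed points of
\[
\Phi_\lambda(y)=w+\lambda(y)(\Phi(y)-w)
\]
form a nonempty compact subset of $\cY$.

Let $E_n$ be the conditional expectations for an increasing generating sequence of finite $\sigma$-fields. The set $E_n\cX\subset\cX$ is convex and compact. Schauder's theorem gives $y^n=E_nz^n$ with $z^n=\Phi_\lambda(y^n)$. Pass to a subsequence along which $\lambda(y^n)$ converges and $\|y_t^n-y_t^m\|_1\to\Delta(t)$ uniformly on $\TT$.

Fix $t$ and put $R=\frac12\bar\lambda\,\cS\Delta(t)$. By \eqref{improving} and Lemma \ref{plotkin}(i), the sequence $z_t^n$ satisfies \eqref{band} for some $v$. So does $y_t^n$, by Jensen's inequality and $E_nv\to v$. Lemma \ref{plotkin}(ii) gives $\Delta\le\frac12\bar\lambda\,\cS\Delta$, and Lemma \ref{gain}(ii) gives $\Delta=0$. Thus $y^n$ converges, and its limit is fixed by $\Phi_\lambda$. The same argument without $E_n$ shows that every sequence of fixed points has a convergent subsequence.

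\medskip
\emph{Step 2. Almost fixed points are almost two-valued.} Assume from now on that $\Phi$ has no fixed point. Call a sequence $(y^n)$ in $\cY$ \emph{almost fixed} if $\|\Phi(y^n)-y^n\|\to0$. Such sequences exist, by Step 1 with constants $\lambda\uparrow1$.

Take one, put $z^n=\Phi(y^n)$, and pass to a subsequence along which $\|y_t^n-y_t^m\|_1\to\Delta(t)$ uniformly. Then $\Delta\ne0$, since otherwise $y^n$ converges to a fixed point. Lemma \ref{plotkin} applied to $z_t^n$ gives $\Delta\le\frac12\cS\Delta$. By Lemma \ref{gain}(ii), we must have $k=2$ and $\Delta=a\phi$ with $a>0$. So equality holds in Lemma \ref{plotkin}(ii) at every $t$, with $R=a\phi(t)$.

Let $v=\frac12(\limsup z^n+\liminf z^n)$. Since $|z_t^n-v_t|\to a\phi(t)$ in $L^1$ and $\limsup|z_t^n-v_t|\le a\phi(t)$, we get
\[
\liminf z^n=v-a\phi,\qquad\limsup z^n=v+a\phi .
\]
Both belong to $\cY$. Let $y\in\cX$ lie between them. The equality case gives $\|y_t-y_t^n\|_1\to a\phi(t)$, and the convergence is uniform by equicontinuity. By \eqref{improving},
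\[
\limsup\|\Phi(y)_t-z_t^n\|_\infty\le2a\phi(t).
\]
Hence $\limsup z^n-2a\phi\le\Phi(y)\le\liminf z^n+2a\phi$. This says that the interval $[v-a\phi,v+a\phi]$ is invariant. By minimality it equals $\cY$. So $v=w$, and $a$ does not depend on the sequence. We conclude that every almost fixed sequence has the following properties:
\begin{itemize}
\item[(A)] $|y_t^n-w_t|\to a\phi(t)$ in $L^1$ for each $t\in\TT$;
\item[(B)] $\|y^n-y^m\|\to a\phi(T)$ along some subsequence.
\end{itemize}

\emph{Step 3. A gap in the distances.} Choose $0<\eta<a\phi(T)$ with $\eta\,\cS1\le a\phi$. Let $(y^n)$ and $(\tilde y^n)$ be almost fixed, with $\|y^n-\tilde y^n\|\le\eta$. Then $|\Phi(y^n)_t-\Phi(\tilde y^n)_t|\le a\phi(t)$ a.e. For real $p,q$,
\[
|p-q|\le R\quad\Longrightarrow\quad|p-q|\le\big||p|-R\big|+\big||q|-R\big| .
\]
This is clear for equal signs, and for opposite signs the right side is $2R-|p-q|\ge R$. Apply it to $\Phi(y^n)_t-w_t$ and $\Phi(\tilde y^n)_t-w_t$. By (A) and equicontinuity, $\|y^n-\tilde y^n\|\to0$. Consequently there is $\e_0>0$ such that no two points of
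\[
\cY_0=\{y\in\cY:\|\Phi(y)-y\|\le\e_0\}
\]
have their distance in $[\eta/2,\eta]$.

\medskip
\emph{Step 4. Continuation.} Choose $\lambda_0\in(0,1)$ with $(1-\lambda_0)a\phi(T)\le\e_0$. The fixed points of $\Phi_\lambda$ then lie in $\cY_0$ whenever $\lambda\ge\lambda_0$. Let $\cZ$ be the compact set of fixed points of $\Phi_{\lambda_0}$.

Given $\lambda_1\in(\lambda_0,1)$, choose a continuous $\lambda:\cX\to[\lambda_0,\lambda_1]$ that equals $\lambda_1$ where $\dist(y,\cZ)\le\eta/2$ and equals $\lambda_0$ where $\dist(y,\cZ)\ge\eta$. Let $y$ be a fixed point of $\Phi_\lambda$. By Step 3, $\dist(y,\cZ)\notin[\eta/2,\eta]$. This distance cannot exceed $\eta$, since then $y\in\cZ$. So it is below $\eta/2$, and $y=\Phi_{\lambda_1}(y)$.

Letting $\lambda_1\uparrow1$, we obtain an almost fixed sequence within $\eta/2$ of the compact set $\cZ$. It has a subsequence with $\limsup\|y^n-y^m\|\le\eta<a\phi(T)$. This subsequence violates (B).
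\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
The condition $T\le T_2$ means that $T<\tau(\kappa)$ and $k\le2$. Work on $I\times\Omega$ with $M=\max_{a\in A}|a|$. For $y\in\cX$, put $\rho_t=\cL(\xi+B_t+y_t)$ and $\Phi(y)_t=X_t^\rho-\xi-B_t$ for $t\in\TT$. By \eqref{coupling} and \eqref{pathwise}, $\Phi$ satisfies \eqref{improving}. At a fixed point, the flow $\cL(X^\rho_t)$, $t\in[0,T]$, agrees with $\rho$ on $\TT$. It is therefore an equilibrium.
\end{proof}

\begin{rem}
Take $\kappa=0$, $L=(0,2)$ and $T=1$. Theorem \ref{fixed} then says that every $2$-Lipschitz map $L^1(I)\to L^\infty(I)$ with bounded range has a fixed point.
\end{rem}

\section{Sharpness}\label{sect-sharp}

\subsection{A Map without Almost Fixed Points}

\begin{thm}\label{map}
For every $k>2$ there is a map $\Psi:L^1(I)\to C(I)$ with bounded range such that
\[
\|\Psi(x)-\Psi(x')\|_\infty\le k\|x-x'\|_1\qquad\text{and}\qquad\inf_x\|\Psi(x)-x\|_1>0 .
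\]
\end{thm}

\begin{proof}
We construct a metric space $\cC$ and maps
\[
L^1\xrightarrow{\ \pi\ }\cC\xrightarrow{\ f\ }\cC\xrightarrow{\ j\ }L^\infty
\]
with Lipschitz constants close to $2$, $1$ and $1$. The map $f$ moves every point by the same distance, and $\pi j$ does not undo this motion. The notation of this proof is local to it.

Fix $\e\in(0,1/20]$ such that $(1+\e)^2k_1\le k$, where
\[
k_0=2(1+\e),\qquad k_1=\frac{k_0}{1-3\e}<3 .
\]
Put $\eta=\e/100$. On the probability space $I$, take independent variables $\iota$, $u$, $v$ and $\sigma_n$, $n\in\mathbb Z$. Here $\iota$ is uniform on $\{1,2\}$, the variables $u,v$ are uniform on $[0,1]$, and the $\sigma_n$ are fair signs. For $i\in\{1,2\}$ write $i'=3-i$.

\medskip
\emph{Step 1. The disk.} Let $D=\{z\in\R^2:|z_1|+|z_2|\le1\}$, with the maximum norm $|\cdot|$. It is isometric to the unit square with the $\ell^1$ metric. Let $c:\R\to\pa D$ be a $4$-periodic unit speed parametrization with $c(0)=p:=(\frac12,\frac12)$. If $h=\dist(s-s',4\mathbb Z)$, then
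\begin{equation}\label{chord}
\min(h,1)\le|c(s)-c(s')|\le h .
\end{equation}
For $z\in D$ and $s\in\R$, define functions on $I$ by
\[
j(z)=[z_\iota]_{\,1-2\eta+|z_{\iota'}-\eta u|},\qquad w(s)=j(c(s)).
\]
At each $\theta$, the map $j$ is $1$-Lipschitz. Moreover $|j(z)-z_\iota|\le2\eta$, and $j(z)=z_\iota$ where $|z_\iota|\le1-2\eta$.

The truncation makes the turning points of $w$ random. On each of the two halves of $\pa D$ on which $c_\iota$ has a fixed sign, use $t=c_{\iota'}(s)$ as the parameter. Then
\[
w=\pm\min\big(1-|t|,\ 1-2\eta+|t-\eta u|\big).
\]
So $s\mapsto w(s)$ has slopes $\pm1$ and six turning points per period, located at $t=\eta u$ and $t=\pm\eta+\eta u/2$. Each has density at most $2/\eta$. With $h$ as above, it follows that
\begin{equation}\label{straight}
|w(s)-w(s')|=h\quad\text{with probability at least }1-12h/\eta .
\end{equation}

Define $P:L^1\to\R^2$ by $(Px)_i=\E[x\,|\,\iota=i]$. Its norm is $2$. Put $g(t)=t+\e\sgn(t)(|t|-\frac34)^+$ and
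\[
Q(z)_i=[g(z_i)]_{\max(1/2,\,1-|z_{i'}|)} .
\]
The map $Q$ is $(1+\e)$-Lipschitz. It leaves unchanged any coordinate of modulus at most $\frac12$, and it maps $\R^2$ into $D$. Thus $\pi_0=QP:L^1\to D$ is $k_0$-Lipschitz. We claim:
\begin{itemize}
\item[(a)] if $z\in D$ and $|z_i|>\frac34$, then $\pi_0j(z)$ and $z$ have the same $i'$-th coordinate;
\item[(b)] if $|c(s)|\ge\frac78$ and $\|x-w(s)\|_1\le\eta$, then $\pi_0(x)\in\pa D$;
\item[(c)] if $z\in D$ satisfies $|z|\le\frac34$ or $z\in\pa D$, then $\pi_0j(z)=z$.
\end{itemize}
Claim (a) holds because $|z_{i'}|<\frac14$. For (b), let $z=c(s)$ with $|z_i|\ge\frac78$, and let $\tilde z=Px$. Then $|\tilde z-z|\le4\eta$, so $|\tilde z_{i'}|<\frac12$ and
\[
|g(\tilde z_i)|\ge|z_i|-4\eta+\e(\tfrac18-4\eta)\ge|z_i|+4\eta\ge1-|\tilde z_{i'}| .
\]
Hence $Q(\tilde z)\in\pa D$. In (c), if $|z|\le\frac78$, then $Pj(z)=z$ and $Q(z)=z$ by the formulas. If $z\in\pa D$ and $|z_i|>\frac78$, use (a), (b) and the fact that the sign of the $i$-th coordinate is preserved.

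\medskip
\emph{Step 2. The winding strip.} Put $h_0=\e\eta/12$. Choose $r\in(0,\eta)$ and then $a\in(0,\e^2/2]$ such that
\begin{equation}\label{scales}
12r\le(k_1-k_0)(\eta-r),\qquad8a\le(k_1-k_0)\min(r,h_0/3).
\end{equation}
Glue the strip $\Sigma=\R\times[0,a]$, with the $\ell^1$ metric, to $D$ by identifying $(s,0)$ with $c(s)$. Call the result $\cC$. Its path metric $d$ agrees with $|\cdot|$ on $D$, and
\begin{align*}
d(z,(s,y))&=|z-c(s)|+y,\\
d((s,y),(s',y'))&=\min\big\{|s-s'|+|y-y'|,\ |c(s)-c(s')|+y+y'\big\}.
\end{align*}
A Lipschitz bound for a map on $\cC$ can be checked separately on $D$ and on the $\ell^1$ strip. By \eqref{chord}, the part of $\Sigma$ above an arc of $\pa D$ of length at most $1$ is a book. The part above a side of $D$, together with $D$ as one more page, is also a book.

Let $\chi(s)=\sigma_n$ when $s+v\in[n,n+1-\e]$, and interpolate linearly in $s$ across the gaps. Extend $j$ to $\cC$ by
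\[
j(s,y)=w(s)+y\chi(s).
\]
Since $|\chi|\le1$ and $|\chi'|\le2/\e$, the map $j$ is $(1+\e)$-Lipschitz at each $\theta$, and $|j|\le2$.

Let $Z_0=j(D)\cup\{x\in L^1:\dist(x,w(\R))\ge r\}$. Define $\pi=\pi_0$ on $Z_0$, and $\pi(j(s,y))=(s,y)$ on $j(\Sigma)$. We show that
\begin{equation}\label{pilip}
d(\pi x,\pi x')\le k_1\|x-x'\|_1
\end{equation}
for all such assignments, which also shows that $\pi$ is well defined. This is clear for two points of $Z_0$.

Put $\bar x=x$ for $x\in Z_0$, and $\bar x=w(s)$ for $x=j(s,y)$. By (c),
\[
d(\pi x,\pi x')\le k_0\|\bar x-\bar x'\|_1+2a,\qquad\|x-x'\|_1\ge\|\bar x-\bar x'\|_1-2a .
\]
By \eqref{scales}, this gives \eqref{pilip} when $\|\bar x-\bar x'\|_1\ge\min(r,h_0/3)$. Since $|c(s)-c(s')|\le3\|w(s)-w(s')\|_1$, two cases remain.

First let $x=j(z)$ with $z\in D$, and let $x'=j(s,y)$. Put $b=j(z)-w(s)$, which is a function of $(\iota,u)$. With probability $1-\e$ over $v$, the value $\chi(s)$ is one of the signs $\sigma_n$. The average of $|b\pm y|$ is $\max(|b|,y)$. Bound this maximum from below by $|b|$ for a value of $\iota$ at which $|Pb|$ is attained, and by $y$ for the other value. We get
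\[
\|x-x'\|_1\ge\tfrac{1-\e}2(|Pb|+y).
\]
On the other hand, $d(\pi x,\pi x')=|QPj(z)-QPw(s)|+y\le(1+\e)(|Pb|+y)$. So \eqref{pilip} holds.

Next let $x=j(s,y)$ and $x'=j(s',y')$, where $s'=s+4m\pm h$ with $m\in\mathbb Z$ and $0\le h<h_0$. By \eqref{straight} and $h<\e$, there is an event determined by $(\iota,u,v)$, of probability at least $1-3\e$, on which
\[
|w(s)-w(s')|=h,\qquad\chi(s)=\sigma_n,\qquad\chi(s')=\sigma_{n+4m},
\]
with $n=\lfloor s+v\rfloor$. On this event, the average of $|x-x'|$ over the signs equals
\[
\begin{cases}
\max(h,|y-y'|)\ \ge\ \frac12(h+|y-y'|)&\text{if }m=0,\\[2pt]
\frac12\max(h,y+y')+\frac12\max(h,|y-y'|)\ \ge\ \frac12(h+y+y')&\text{if }m\ne0 .
\end{cases}
\]
In both cases it is at least $\frac12d(\pi x,\pi x')$. This proves \eqref{pilip}.

\medskip
\emph{Step 3. Extension of $\pi$ to $L^1$.} Split $\pa D$ into eight closed arcs: the four \emph{corner arcs} of points within $\frac1{16}$ of a corner, and the four remaining \emph{side arcs}. For an arc $J$, let $N_J(\varrho)$ be the open $\varrho$-neighborhood of $j(J)$ in $L^1$. We add the sets $N_J(r)$ to the domain one at a time, corner arcs first, while keeping \eqref{pilip}. Together with $Z_0$ they cover $L^1$.

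Let $Z$ be the current domain. By \eqref{pilip} and (c), the set $\pi(Z\cap N_J(\eta))$ lies within $3\eta<\frac1{16}$ of $J$. We check that it lies in a book. For a side arc, take $D$ together with the strip above that side. For a corner arc, $N_J(\eta)$ contains none of the points added at other corners, because the images under $j$ of distinct corner arcs are at distance at least $7/24$. By (b), the set in question then lies in $\Sigma$, above the arc of points within $\frac18$ of the corner.

By Lemma \ref{book}, the restriction of $\pi$ to $Z\cap N_J(\eta)$ has a $k_1$-Lipschitz extension to $N_J(\eta)$. Keep the new values only on $N_J(r)$. It remains to check \eqref{pilip} for $x\in N_J(r)$ and $x'\in Z\setminus N_J(\eta)$, where $\|x-x'\|_1\ge\eta-r$. Each of these two points either lies in $Z_0$ or is within $r$ of a point $w(s)$, at which $\pi$ and $\pi_0$ agree. For $x$ we take $c(s)\in J$. Hence $\pi$ and $\pi_0$ differ by at most $6r$ at both points, and by \eqref{scales},
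\[
d(\pi x,\pi x')\le k_0\|x-x'\|_1+12r\le k_1\|x-x'\|_1 .
\]

\emph{Step 4. The map $f$.} Let $0<\delta<a/4$. For $z\in D$ and $0\le t\le\delta$, let $\gamma_t(z)$ be the point reached by travelling a distance $t$ from $z$, first straight to $p$ and then up the segment $\{0\}\times[0,a]$. Then $d(z,\gamma_t(z))=t$, and $\gamma$ is $1$-Lipschitz in $t$.

It is also $1$-Lipschitz in $z$. Put $\ell=|z-p|$ and $\ell'=|z'-p|$, with $\ell\ge\ell'$. If $\ell'\le t$, the images are at distance $\ell-\ell'$. Otherwise their difference is
\[
\Big(1-\frac t\ell\Big)(z-z')+t\Big(\frac1{\ell'}-\frac1\ell\Big)(z'-p),
\]
which has norm at most $|z-z'|$. So the map $\Gamma:\R\times[-\delta,a]\to\cC$, defined by $\Gamma(s,y)=(s,y)$ for $y\ge0$ and $\Gamma(s,y)=\gamma_{-y}(c(s))$ for $y\le0$, is $1$-Lipschitz for the $\ell^1$ metric.

We now define a displacement $V=(V_1,V_2)$ on the strip. Put $H(s)=(-[s]_\delta,(\delta-|s|)^+)$. Choose a $4/a$-Lipschitz function $\lambda:\Sigma\to[0,1]$ that equals $1$ if $|s|\le\frac14$ or $y\ge\frac a2$, and equals $0$ if $|s|\ge\frac12$ and $y\le\frac a4$. Set
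\[
V=\lambda H+(1-\lambda)(0,-\delta)\quad\text{for }y\le\tfrac a2,\qquad V(s,\tfrac{3a}4)=(0,\delta),\qquad V(s,a)=(\delta,0),
\]
and let $V$ be affine in $y$ on $[\frac a2,\frac{3a}4]$ and on $[\frac{3a}4,a]$. Each of these interpolations is between two vectors of $\ell^1$ norm $\delta$ in a common closed quadrant. Hence $|V_1|+|V_2|=\delta$. Also $-\delta\le y+V_2\le a$. Define
\[
f(z)=\gamma_\delta(z)\quad\text{on }D,\qquad f(s,y)=\Gamma\big((s,y)+V(s,y)\big)\quad\text{on }\Sigma .
\]
Since $c$ is a straight segment through $p$ on $[-\frac12,\frac12]$, inspection of the cases $|s|\le\frac14$, $\frac14<|s|<\frac12$ and $|s|\ge\frac12$ gives
\begin{equation}\label{bottom}
f(s,y)=\gamma_{\delta-y}(c(s))\quad\text{if }y=0\text{ or }y+V_2<0 .
\end{equation}
In particular, $f$ is well defined on $\cC$.

The map $\Id+V$ is a convex combination of $\Id+H$ and three translations. These four maps are $1$-Lipschitz for the $\ell^1$ metric and are within $\delta$ of the identity. The weights are $C/a$-Lipschitz with an absolute constant $C$. So $f$ is $(1+\e)$-Lipschitz once $\delta$ is small enough. Fix such a $\delta$.

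Finally,
\begin{equation}\label{moves}
d(\zeta,f(\zeta))=\delta\qquad\text{for all }\zeta\in\cC .
\end{equation}
This is clear on $D$. At points of $\Sigma$ with $y+V_2\ge0$, it follows from $|V_1|+|V_2|=\delta$. If $y+V_2<0$, then $|s|>\frac14$, and \eqref{bottom} and the formulas for $d$ give the distance $y+(\delta-y)$.

\medskip
\emph{Step 5. Conclusion.} We claim that $d(f\pi j(\zeta),\zeta)\ge\delta/6$ for all $\zeta\in\cC$. If $\zeta\in\Sigma$, or if $\zeta\in D$ and $|\zeta|\le\frac34$, then $\pi j(\zeta)=\zeta$ and \eqref{moves} applies. Otherwise $\zeta\in D$ and $|\zeta_i|>\frac34$ for some $i$. By (a), the point $z=\pi j(\zeta)\in D$ has $z_{i'}=\zeta_{i'}\in(-\frac14,\frac14)$. Then $\frac14<|z-p|\le\frac32$, and $f$ increases this coordinate by $\delta(\frac12-z_{i'})/|z-p|\ge\delta/6$.

Given $x\in L^1$, apply the claim to $\zeta=f\pi(x)$. Since $f\pi$ is $4$-Lipschitz,
\[
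\|jf\pi(x)-x\|_1\ge\delta/24 .
\]

It remains to make the values continuous. By Lusin's theorem there is a compact set $I_0\subset I$, containing $0$ and $1$, with complement of measure below $\delta/200$, on which $\iota,u,v$ and all the $\sigma_n$ are continuous. Let $\tilde j(\zeta)$ equal $j(\zeta)$ on $I_0$ and be affine across the complementary intervals. Then $\tilde j:\cC\to C(I)$ is bounded and $(1+\e)$-Lipschitz, and $\|\tilde j(\zeta)-j(\zeta)\|_1\le\delta/50$. Take $\Psi=\tilde jf\pi$.
\end{proof}

\subsection{Realization as a Game}

\begin{proof}[Proof of Theorem \ref{main}(ii) and of the example in (iii)]
\emph{Step 1. The data.} Let $k\in(1,3]$ satisfy $T>\tau(\kappa+L/k)$. Let $\Psi:L^1(I)\to C(I)$ be $k$-Lipschitz with bounded range. Choose $\vartheta\in(0,1)$ such that $\kappa'=\vartheta\kappa$ and $L'=\vartheta L$ satisfy $T=\tau(\kappa'+L'/k)$. In this proof $\phi$, $\cS$ and $\Lambda$ refer to $(\kappa',L')$, whose gain is $k$. Put
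\[
q(\theta,t,\mu)=\frac{\phi(t)}k\,\Psi\Big(\frac{m(\mu)}{\phi(t)}\Big)(\theta)\quad\text{for }t>0,\qquad q(\theta,0,\mu)=0 .
\]
This function is bounded, jointly continuous and $1$-Lipschitz in $\mu$. For large $R$, define
\begin{align*}
F(\theta,t,x,\mu)&=\kappa_F'R^2\big(1-\cos\tfrac xR\big)+L_F'\,R\sin\tfrac xR\ q(\theta,t,\mu),\\
G(\theta,x,\mu)&=\kappa_G'R^2\big(1-\cos\tfrac xR\big)+L_G'\,R\sin\tfrac xR\ q(\theta,T,\mu).
\end{align*}
If $\kappa_F=0$, replace $R\sin\frac xR$ by $x$ in $F$. If $\kappa_G=0$, do the same in $G$.

Fix $\vartheta''\in(\vartheta,1)$ such that $\kappa''=\vartheta''\kappa$ satisfies $T<\tau(\kappa'')$. For large $R$, the data satisfy Assumption \ref{lip} with the constants $(\kappa'',L')$, hence with $(\kappa,L)$. They have the further regularity stated in (ii). Lemma \ref{response} applies, with $c_0$ independent of $R$. Take $\xi=0$, and take $A$ so large that the projection in \eqref{fbsde} is never active.

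Below, $C$ does not depend on $R$, $\theta$ or the flow $\rho$. We have $|\pa_xF|\le\kappa_F'|x|+C$, and similarly for $G$. So $N(t)=\|X_t^\rho(\theta,\cdot)\|_{L^2(\Omega)}$ satisfies $N\le C+S_{\kappa'}N$, and hence $N\le C$. Next,
\[
|\pa_xF-\kappa_F'x-L_F'q|\le C(1+x^2)/R,
\]
and similarly for $G$. Taking expectations in \eqref{fbsde} and using Lemma \ref{gain}(i), we obtain
\begin{equation}\label{mean}
\big|\E X_t^\rho(\theta,\cdot)-\cS[q(\theta,\cdot,\rho_\cdot)](t)\big|\le C\phi(t)/R .
\end{equation}

\emph{Step 2. Two equilibria.} If $T>T_1$, a number $k$ as in Step 1 exists. Take $\Psi(x)=[k\int_Ix]_1$. Solve \eqref{fbsde} with $q$ replaced by $\pm\phi/k$. As in \eqref{mean}, the mean of the solution is $\pm\phi(t)(1+O(1/R))$. Since $k>1$, for large $R$ its flow of laws reproduces $q=\pm\phi/k$. Both signs therefore give equilibria.

\medskip
\emph{Step 3. No $\e$-equilibrium.} If $T>T_2$, we can take $k\in(2,3]$ and $\Psi$ from Theorem \ref{map}. Suppose that $\rho$ is an $\e$-equilibrium. Write $m_t=m(\rho_t)$ and $q=q(\theta,t,\rho_t)$, and let $\|\cdot\|$ be the norm of $L^2(\Lambda\otimes d\theta)$. By \eqref{concave} and \eqref{mean},
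\[
m=\cS q+e,\qquad\|e\|\le C(R^{-1}+\sqrt\e).
\]
Decompose $m_t(\theta)=\phi(t)x(\theta)+m_t^\perp(\theta)$, where $x\in L^2(I)$ and $m^\perp(\theta)\perp\phi$ in $L^2(\Lambda)$. Write $q=k^{-1}\phi\,\Psi(x)+\tilde q$. The Lipschitz bound for $\Psi$ gives $|\tilde q(t,\theta)|\le\|m_t^\perp\|_{L^1(I)}$, so $\|\tilde q\|\le\|m^\perp\|$. Since $\cS\phi=k\phi$,
\[
\phi\,(x-\Psi(x))+m^\perp=\cS\tilde q+e .
\]
Project onto $\phi^\perp$. Lemma \ref{gain}(iv) gives $\|m^\perp\|\le\frac34\|m^\perp\|+\|e\|$, so $\|m^\perp\|\le4\|e\|$. Projecting onto $\phi$ now gives
\[
\|\phi\|_{L^2(\Lambda)}\,\|x-\Psi(x)\|_1\le3\|\tilde q\|+\|e\|\le13\|e\| .
\]
For large $R$ and small $\e$, this contradicts Theorem \ref{map}.
\end{proof}

\section{Convergence of Games with Finitely Many Types}\label{sect-types}

Let $E_K$ denote averaging in $\theta$ over the $K$ cells $(\frac{l-1}K,\frac lK]$. The \emph{$K$-type game} is the game with payoffs $E_KF$, $E_KG$ and initial states $\xi^K=E_K\xi$. It satisfies Assumption \ref{lip} with the same constants. We average, instead of sampling at the points $l/K$ as in \cite{Qiao}, because the data are only measurable in $\theta$.

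For $T<\tau(\kappa)$, the best response in this game is constant on cells, continuous in the flow, and has bounded drift. The usual Schauder argument for finitely many populations therefore gives an equilibrium.

\begin{thm}\label{types}
Let Assumption \ref{lip} hold with $L\ne0$ and $T<\tau(\kappa)$. For each $K$, let $\rho^K$ be any equilibrium of the $K$-type game. Equip flows with the metric $\sup_td_1$.

(i) Every limit of a subsequence of $(\rho^K)$ is an equilibrium of the HMFG.

(ii) If $T<\tau(\kappa+L/2)$, every subsequence of $(\rho^K)$ has a convergent subsequence.
\end{thm}

\begin{proof}
Let $X^K$ be the equilibrium states. Given a subsequence, extract a further one along which
\[
d_1(\rho_t^K,\rho_t^{K'})\to\Delta(t),\qquad\|X_t^K-X_t^{K'}\|_1\to\Delta'(t)
\]
uniformly on $[0,T]$. By \eqref{coupling}, $\Delta\le\Delta'$.

Put $g_K(\theta,x)=\pa_xG(\theta,x,\rho_T^K)$ and $\bar g=\frac12(\limsup g_K+\liminf g_K)$. Define $\bar f$ from $\pa_xF$ in the same way. These functions are bounded and Lipschitz in $x$, with constants $\kappa_G$ and $\kappa_F$. Let $\bar X$ solve \eqref{fbsde} with $\bar g,\bar f$ in place of $\pa_xG,\pa_xF$.

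At every $(\theta,x)$ we have $\limsup|g_K-\bar g|\le\frac12L_G\Delta(T)$. By Jensen's inequality and the strong convergence $E_K\to\Id$,
\[
e_K(\cdot,x):=\big(|E_Kg_K-\bar g|(\cdot,x)-\tfrac12L_G\Delta(T)\big)^+\to0\quad\text{in }L^1(I)
\]
for each $x$. The $e_K$ are uniformly bounded and uniformly Lipschitz in $x$. Approximating $\bar X_T$ by simple functions, we get $e_K(\theta,\bar X_T)\to0$ in $L^1(I\times\Omega)$. The same holds for the running term at each time. Since also $\xi^K\to\xi$ in $L^1$, subtracting the two systems gives
\[
|X_t^K-\bar X_t|\le\int_0^t\E\Big[\kappa_G|X_T^K-\bar X_T|+\kappa_F\int_s^T|X_r^K-\bar X_r|\,dr\,\Big|\,\cF_s\Big]ds+\tfrac12S_L\Delta(t)+o(1),
\]
where $o(1)\to0$ in $L^1(I\times\Omega)$, uniformly in $t$.

The function $W=\frac12\cS\Delta$ solves $W=S_\kappa W+\frac12S_L\Delta$. Hence
\[
N_K(t)=\big\|\big(|X_t^K-\bar X_t|-W(t)\big)^+\big\|_1
\]
satisfies $N_K\le S_\kappa N_K+o(1)$, and so $N_K\to0$ uniformly. Lemma \ref{plotkin}(ii) gives $\Delta\le\Delta'\le\frac12\cS\Delta$.

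If the subsequence converges, as in (i), then $\Delta=0$. In case (ii), Lemma \ref{gain}(ii) gives $\Delta=0$ on $\TT$. Either way $W=0$, so $X_t^K\to\bar X_t$ in $L^1$, uniformly in $t$. Thus $\rho^K\to\rho:=\cL(\bar X)$. It follows that $\bar g=\pa_xG(\cdot,\rho_T)$ and $\bar f=\pa_xF(\cdot,\rho_\cdot)$. So $\bar X=X^\rho$, and $\rho$ is an equilibrium.
\end{proof}

\begin{rem}
The threshold in Theorem \ref{types}(ii) cannot be increased. For $T>\tau(\kappa+L/2)$, the game without equilibria in Section \ref{sect-sharp} satisfies the hypotheses of Theorem \ref{types}(i) with the constants $(\kappa'',L')$. Each of its $K$-type games has an equilibrium, and no subsequence of these equilibria converges.
\end{rem}

\begin{rem}
We make no claim about uniqueness at $T=T_1$, or about compactness of $(\rho^K)$ at $T=T_2$. The factor $1/2$ in Lemma \ref{plotkin} uses that the state is scalar and that ensembles are compared in $d_1$. We do not know the sharp horizon for states in $\R^d$ with $d\ge2$.
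\end{rem}

\end{document}
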